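\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\lm{\lambda}
\def\Lm{\Lambda}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Tolerance Threshold for First-Order Finite-Difference Approximations of Controlled Nonconvex Sweeping Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit finite-difference schemes for controlled sweeping processes are made feasible by letting the moving set shift within a tolerance. If velocities and controls have bounded variation, a tolerance proportional to the step $h$ is known to give first-order accuracy with dimension-free constants. We study what remains of this for measurable controls. In each dimension $n\ge8$ we construct a system with smooth constraints and dimension-free qualification constants with the following property. For every $k\ge n$, some point reachable in unit time is missed by $c/\sqrt k$ by all explicit $k$-step trajectories with tolerance $c\sqrt n/k$, on any mesh and with any final time; here $c>0$ is absolute. Conversely, every process with bounded velocities has strongly convergent first-order approximations with tolerance $O(\sqrt n\,h)$. This uses the recent Euclidean Steinitz--Bergstr\"om theorem, while classical results give $O(nh)$. For prox-regular sets and convex perturbation sets, a dimension-free tolerance $O(h)$ still gives order $1/2$. Finally, we exhibit a single process whose approximations cannot converge with any order above $1/2$ if the velocities of the moving set are kept of uniformly bounded variation.
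\end{abstract}
{\em Keywords:} Sweeping processes, optimal control, discrete approximations, measurable controls, lower bounds, vector balancing

\section{Introduction and Problem Formulation}\label{S1}

Moreau's {\em sweeping process} \cite{moreau} describes a point that is pushed in the normal direction by the boundary of a moving set. Its standard discretization, the implicit catching-up scheme, converges with order $1/2$ for Lipschitzian motions of convex and prox-regular sets \cite{bv,cg,moreau}. For comparison, the Euler scheme for Lipschitzian differential inclusions with convex values has order one \cite{df}; see \cite{sandberg} for the nonconvex case.

In optimal control, finite differences also serve to derive optimality conditions. The {\em method of discrete approximations} \cite{m95} has been developed for sweeping dynamics in \cite{ccmn,cm,chhm,cmnn}, among other papers. It uses an {\em explicit} scheme, in which a reaction is available only when a mesh value lies exactly on the boundary. This is arranged by slightly displacing the moving set.

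Cao, Mordukhovich, D.~Nguyen, T.~Nguyen and Thieu \cite{src} carried out this program for free-time problems governed by
\begin{equation}\label{sp}
-\dot x(t)\in N_C\big(x(t)-u(t)\big)+f\big(x(t),a(t)\big),\quad a(t)\in A\quad\mbox{a.e. }t\in[0,T],
\end{equation}
where $C=\{y\in\R^n\mid g_i(y)\ge0,\ i=1,\ldots,m\}$ is a {\em nonconvex} set. On a mesh $0=t_0<\ldots<t_k$, the discrete counterpart of \eqref{sp} is
\begin{equation}\label{dp}
x_{j+1}\in x_j-(t_{j+1}-t_j)\big(N_C(x_j-u_j)+f(x_j,a_j)\big),\quad a_j\in A\quad(0\le j<k),\qquad x_k-u_k\in C.
\end{equation}

\begin{definition}\label{def}
A {\sc process} is a solution $(x,u,a)$ of \eqref{sp} with $x,u$ absolutely continuous and $a$ measurable. It is a {\sc $\Lm$-process}, $\Lm>0$, if $\|\dot x\|$, $\|\dot u\|$ and $\|f(x,a)\|$ are at most $\Lm$ a.e. A {\sc discrete process} is a solution of \eqref{dp}. It is a {\sc $(\delta,\mu)$-approximation} of $(x,u,a)$ if $t_j=jh$ with $h=T/k$, $(x_0,u_0)=(x(0),u(0))$, and
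$$
\|u_j-u(t_j)\|\le\delta,\qquad\|x_j-x(t_j)\|\le\mu,\qquad j=0,\ldots,k.
$$
\end{definition}

We write $x^k,u^k$ for the piecewise linear extensions of a discrete process and $a^k$ for the piecewise constant one. The {\em tolerance} $\delta$ and the {\em error} $\mu$ are the amounts by which the control and endpoint constraints are relaxed in the discrete problems of \cite{src}.

The approximation theorem \cite[Theorem~3.1]{src} assumes that $\dot x$, $\dot u$ and $a$ are of {\em bounded variation} (BV). Together with its proof, it provides approximations with three properties:
\begin{itemize}
\item[(A)] $\delta,\mu=O(h)$, with constants independent of the dimension;
\item[(B)] strong convergence in $W^{1,2}\times W^{1,2}\times L^2$;
\item[(C)] a bound on $\var(\dot u^k)$ independent of $k$, which is then imposed as a constraint in the discrete problems.
\end{itemize}
The BV hypothesis is retained in the recent sequel \cite[Theorem~5.2]{seq}. It restricts the unknown minimizer, whereas the admissible controls $a$ are merely measurable. We ask how much of (A)--(C) is true without it.

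For $\Lm$-processes, (B) survives and so does the first order in (A), but only above a {\em threshold of order $\sqrt n\,h$ for the tolerance}. Below the threshold, the worst-case order drops to at most $1/2$ in a fixed dimension, however the discrete controls and reactions are chosen. Property (C) also limits the order to $1/2$, already for $n=8$ and $u\equiv0$. To our knowledge, neither the lower bounds nor the first-order estimate without BV have appeared before.

Section~\ref{S2} lists the assumptions and the required facts on vector balancing. Section~\ref{S3} proves the upper estimates. Section~\ref{S4}, the main part of the paper, constructs the example and proves the lower estimates. Section~\ref{S5} combines them and draws consequences for optimal control, and Section~\ref{S6} states some open questions.

\section{Preliminaries and Standing Assumptions}\label{S2}

Norms are Euclidean unless indicated otherwise. The set $C$ is always closed, and $N_C(y)$ is its {\em proximal normal cone}, which is empty for $y\notin C$. Each result specifies which of the following conditions it needs.

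\medskip
{\bf(H1)} The set $A\subset\R^d$ is compact, $f$ is continuous, and $f(\cdot,a)$ is $L_f$-Lipschitzian for all $a\in A$.

{\bf(H2)} The sets $f(x,A)$ are convex.

{\bf(H3)} The set $C$ is $\eta$-prox-regular: $\la\zeta,y'-y\ra\le\frac{\|\zeta\|}{2\eta}\|y'-y\|^2$ for all $y,y'\in C$ and $\zeta\in N_C(y)$.

\medskip\noindent
These follow from the standing assumptions of \cite{src}, under which every process with Lipschitzian $u$ is a $\Lm$-process for some $\Lm$; see \cite[Section~2]{src}. Our example satisfies a global form of the geometric assumptions of \cite{src,venel}, with absolute constants:

\medskip
{\bf(H4)} The functions $g_i$ are convex and $C^\infty$, and for all $y\in\R^n$ and $\lm_i\ge0$,
$$
1\le\|\nabla g_i(y)\|\le4,\qquad\|\nabla^2g_i(y)\|\le1,\qquad\sum_i\lm_i\|\nabla g_i(y)\|\le4\Big\|\sum_i\lm_i\nabla g_i(y)\Big\|.
$$
Under (H4) we have the standard representation \cite{venel}
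\begin{equation}\label{cone}
N_C(y)=\Big\{-\sum_i\lm_i\nabla g_i(y)\;\Big|\;\lm_i\ge0,\ \lm_ig_i(y)=0\Big\},\qquad y\in C,
\end{equation}
and Taylor's formula then gives (H3) with $\eta=1/4$.

Let $\sigma=\sigma(n,k)\ge1$ be the least number such that every sequence of at most $(n+1)k$ vectors in the unit ball of $\R^n$ can be given signs so that all its initial partial sums have norm at most $\sigma$. With an absolute constant $K$,
\begin{equation}\label{sigma}
\sigma\le2n,\qquad\sigma\le K\sqrt{n+\log k},\qquad\sigma\le K\sqrt n.
\end{equation}
The first bound is due to B\'ar\'any and Grinberg \cite{bg} and the second to Banaszczyk \cite{ban}. The third is the Euclidean Steinitz--Bergstr\"om theorem from the preprint \cite{oai}. We state the upper estimates in terms of $\sigma$, so that any of these bounds may be inserted. The lower estimates use none of them.

The next fact comes from the binary rounding argument of \cite{lsv}; compare \cite{bdgl}.

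\begin{proposition}\label{select}
Let $W_1,\ldots,W_s$, $s\le k$, be subsets of the ball $\{\|w\|\le\rho\}$ in $\R^n$ whose convex hulls contain $0$. Then there are $w_i\in W_i$ with $\|w_1+\ldots+w_l\|\le2\sigma\rho$ for all $l\le s$.
\end{proposition}

\begin{proof}
By Carath\'eodory's theorem we may assume that $|W_i|\le n+1$. Suppose that each $W_i$ carries probability weights that are multiples of $2^{-p}$, $p\ge1$. In each $W_i$ the number of points whose weight is an odd multiple is even. Pair these points, list the differences of the pairs in the order of $i$, and sign the list as in the definition of $\sigma$. Within each pair, transfer the weight $2^{-p}$ in the direction given by its sign.

All weights are now multiples of $2^{1-p}$, and each initial sum of the barycenters has moved by at most $2^{1-p}\sigma\rho$. After $p$ rounds each $W_i$ carries a point mass, and the total displacement is at most $2\sigma\rho$. Apply this to dyadic weights converging to weights with barycenters $0$. Since there are finitely many selections, one of them satisfies the claim.
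\end{proof}

\section{Discrete Approximations without Bounded Variation}\label{S3}

Given a $\Lm$-process, put $y:=x-u$ and $\xi:=-\dot x-f(x,a)$. Then $y(t)\in C$ for all $t$, while $\xi\in N_C(y)$, $\|\xi\|\le2\Lm$ and $\|\dot y\|\le2\Lm$ a.e.

As in \cite{cm,src}, we copy the relative position $y$ from the given process and absorb the error into $u$. The difference is that we sample at times chosen inside the cells so that the errors cancel. Strong convergence of $\dot u^k$ calls for most consecutive samples to be a distance $h$ apart, and Step~1 reconciles these two requirements.

\begin{theorem}\label{first}
Assume {\rm(H1)}, and let $(x,u,a)$ be a $\Lm$-process on $[0,T]$. For every $k$ it has a $(\delta_k,\delta_k)$-approximation with
\begin{equation}\label{dk}
\delta_k:=14\,e^{L_fT}\Lm\,\sigma(n,k)\,h.
\end{equation}
These approximations can be chosen so that $(\dot x^k,\dot u^k,a^k)\to(\dot x,\dot u,a)$ in $L^2$ as $k\to\infty$.
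\end{theorem}

\begin{proof}
Put $V:=(\dot x,\dot u,a)$. Let $\Theta\subset(0,1)$ be the full-measure set of offsets $\theta$ such that \eqref{sp} and the bounds of Definition~\ref{def} hold at all the points $t_j+\theta h$, $j<k$.

\smallskip\noindent
{\bf Step~1:} {\it Choosing the sampling times.} Fix an integer $L\ge2$. Divide $\{0,\ldots,k-1\}$ into blocks of $L$ consecutive indices, followed by fewer than $L$ remaining indices. For a block $J$, let $I_J$ be the union of its cells $[t_j,t_{j+1}]$, and let a subscript $J$ on a function denote its mean over $I_J$. Call $J$ {\em quiet} if
\begin{equation}\label{quiet}
\int_{I_J}\|V(t)-V_J\|\,dt\le\Lm h/L.
\end{equation}
For a quiet block define
$$
\Theta_J:=\Big\{\theta\in\Theta\;\Big|\;\sum_{j\in J}\|V(t_j+\theta h)-V_J\|\le\Lm\Big\}.
$$
By Markov's inequality, $\Theta\setminus\Theta_J$ has measure $\gamma\le1/L$.

Generate random offsets $\theta_j$, $j\in J$, as follows. First give all of them one common value, drawn uniformly from $\Theta_J$. Then, with probability $L\gamma$, pick one index of $J$ uniformly and redraw its offset uniformly from $\Theta\setminus\Theta_J$. Each index is redrawn with probability $\gamma$, so each $\theta_j$ is uniform on $\Theta$. With $s_j:=t_j+\theta_jh$, the vector
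$$
D_J:=h\sum_{j\in J}\dot x(s_j)-\int_{I_J}\dot x\,dt=h\sum_{j\in J}\big(\dot x(s_j)-\dot x_J\big)
$$
therefore has mean zero. Every outcome satisfies $\|D_J\|\le3\Lm h$, since a redrawn index contributes at most $2\Lm h$ and the others at most $\Lm h$ in total.

Treat each index outside the quiet blocks as a group of its own, with $\theta_j$ uniform on $\Theta$. The corresponding vector has mean zero and norm at most $2\Lm h$. The mean of a bounded random vector in $\R^n$ lies in the convex hull of its values. Proposition~\ref{select} thus selects one outcome per group so that all initial sums over whole groups have norm at most $6\sigma\Lm h$. By \eqref{quiet}, an initial part of a quiet block adds at most $3\Lm h+\Lm h/L$. Hence
\begin{equation}\label{quad}
\Big\|h\sum_{i<j}\dot x(s_i)-\big(x(t_j)-x(0)\big)\Big\|\le(6\sigma+4)\Lm h,\qquad j=0,\ldots,k.
\end{equation}

\noindent
{\bf Step~2:} {\it Constructing the discrete process.} Put $(y_0,\xi_0):=(y(0),0)$, $(y_j,\xi_j):=(y(s_j),\xi(s_j))$ for $0<j<k$, and $y_k:=y(T)$. Starting from $x_0:=x(0)$, define
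$$
a_j:=a(s_j),\qquad x_{j+1}:=x_j-h\big(\xi_j+f(x_j,a_j)\big),\qquad u_j:=x_j-y_j.
$$
This is a discrete process with $u_0=u(0)$. For $d_j:=x_j-x(t_j)$ we have
\begin{equation}\label{vel}
\Big\|\frac{x_{j+1}-x_j}h-\dot x(s_j)\Big\|\le L_f(\|d_j\|+\Lm h),
\end{equation}
with $2\Lm$ added on the right when $j=0$. Together with \eqref{quad}, this gives
$$
\|d_j\|+\Lm h\le(6\sigma+7)\Lm h+L_fh\sum_{i<j}(\|d_i\|+\Lm h).
$$
Gronwall's lemma yields $\|d_j\|+\Lm h\le(6\sigma+7)e^{L_fT}\Lm h$. Since $\|u_j-u(t_j)\|\le\|d_j\|+2\Lm h$, we obtain \eqref{dk} for any choice of $L$.

\smallskip\noindent
{\bf Step~3:} {\it Verifying strong convergence.} For fixed $L$ we have $\sum_J\int_{I_J}\|V-V_J\|dt\to0$ as $k\to\infty$. Hence the total length of the cells outside quiet blocks tends to zero. Choose $L=L_k\to\infty$ slowly enough for this to remain true. Call $j\ge1$ {\em regular} if $j$ and $j+1$ belong to the same quiet block and neither was redrawn. A quiet block has at most four irregular indices, so the total length of irregular cells tends to zero as well.

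For regular $j\in J$ we have $s_{j+1}-s_j=h$, and so $(y_{j+1}-y_j)/h$ is the mean of $\dot y$ over $[s_j,s_{j+1}]\subset I_J$. Summing over the regular indices of $J$ gives
$$
\sum_j\int_{t_j}^{t_{j+1}}\Big\|\frac{y_{j+1}-y_j}h-\dot y\Big\|dt\le2\int_{I_J}\|\dot y-\dot y_J\|dt\le2\Lm h,\qquad
\sum_j\int_{t_j}^{t_{j+1}}\|V(s_j)-V\|dt\le2\Lm h.
$$
There are at most $k/L_k$ blocks, and $\delta_k\to0$ because $\sigma\le2n$. In view of \eqref{vel}, the $L^1$ distance between $(\dot x^k,\dot u^k,a^k)$ and $V$ over the regular cells tends to zero. Finally, these functions are uniformly bounded on $[0,T]$, by \eqref{vel}, the compactness of $A$, and $\|y_{j+1}-y_j\|\le4\Lm h$. Convergence in $L^2$ follows.
\end{proof}

With a tolerance independent of the dimension we can still reach order $1/2$. The proof is the classical catching-up estimate \cite{bv,cg,moreau}, applied after a shift by one step.

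\begin{proposition}\label{half}
Assume {\rm(H1)--(H3)}. There are $K_0$ and $k_0$, depending only on $\Lm,L_f,\eta,T$, such that every $\Lm$-process on $[0,T]$ has a $(9\Lm h,K_0\sqrt h)$-approximation for each $k\ge k_0$.
\end{proposition}

\begin{proof}
Let $k\ge2$ and $x_0:=x(0)$. Given $x_j$, use (H2) to find $a_j\in A$ with $hf(x_j,a_j)=\int_{t_j}^{t_{j+1}}f(x_j,a(t))dt$. Put
$$
d_j:=x_j-x(t_j),\qquad Z_j:=\int_{t_j}^{t_{j+1}}\xi\,dt,\qquad\rho_j:=\int_{t_j}^{t_{j+1}}f(x,a)dt-hf(x_j,a_j),
$$
so that $\|\rho_j\|\le L_fh(\|d_j\|+\Lm h)$. Set $y_0:=y(0)$ and $\zeta_0:=0$. For $0<j<k$, let $y_j$ be a point of $C$ nearest to $\widehat y_j:=y(t_j)+d_j+Z_j+\rho_j$, and let $\zeta_j:=\widehat y_j-y_j\in N_C(y_j)$. Define $x_{j+1}:=x_j-\zeta_j-hf(x_j,a_j)$, $y_k:=y_{k-1}$ and $u_j:=x_j-y_j$. This is a discrete process with
$$
d_{j+1}-d_j=Z_j+\rho_j-\zeta_j\quad(j\ge0),\qquad d_{j+1}=y_j-y(t_j)\quad(j\ge1).
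$$

Suppose inductively that $\|\rho_i\|\le\Lm h$ for $i\le j$. Comparing $\widehat y_j$ with $y_{j-1}$ if $j\ge2$, and with $y(t_1)$ if $j=1$, gives $\|\zeta_j\|\le6\Lm h$. Hence $\|d_{j+1}-d_j\|\le9\Lm h$. For $j\ge1$, condition (H3) at the points $y(t)$ and $y_j$ yields
$$
\la Z_j,d_{j+1}\ra\le\frac{\Lm h}\eta\big(\|d_{j+1}\|+2\Lm h\big)^2+4\Lm^2h^2,\qquad-\la\zeta_j,d_{j+1}\ra\le\frac{3\Lm h}\eta\|d_{j+1}\|^2.
$$
Thus, with $K_1=K_1(\Lm,L_f,\eta,T)$,
$$
\|d_{j+1}\|^2-\|d_j\|^2\le2\la d_{j+1}-d_j,d_{j+1}\ra\le K_1h(\|d_j\|^2+h).
$$
This also holds for $j=0$, since $\|d_1\|\le3\Lm h$. Therefore $\|d_{j+1}\|\le K_0\sqrt h$ with $K_0:=e^{K_1T/2}$. The induction starts and continues as soon as $L_f(K_0\sqrt h+\Lm h)\le\Lm$. It remains to note that $u_j-u(t_j)=d_j-d_{j+1}$ for $0<j<k$ and $u_k-u(T)=y(T)-y(t_{k-1})$.
\end{proof}

\section{Lower Estimates for Discrete Sweeping Dynamics}\label{S4}

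Fix $n\ge8$ and put $N:=\lfloor(n-4)/2\rfloor$, so that $N\ge2$ and $N\ge n/5$. Write
$$
x=(p,q,z,r,v,w)\in\R^N\times\R^N\times\R^4.
$$
For odd $n$ there is one more coordinate, which enters neither the constraints nor the dynamics and is kept at zero. Let $e_1,\ldots,e_N$ be the standard basis of $\R^N$, let $\mathbf1:=\sum_ie_i$, and let $\osc q:=\max_iq_i-\min_iq_i$.

Take an even $C^\infty$ function $\phi$ with $0\le\phi''\le1$, $|\phi'|\le2$, and $\phi(s)=s^2/2$ for $|s|\le1$. Then $0<\phi(s)\le s^2/2$ for $s\ne0$, and $\phi'(s)$ lies between $0$ and $s$. With $G_i:=z+r-p_i-q_i$, define $C$ by the nonnegativity of the functions
\begin{equation}\label{g}
g_i:=G_i+\phi(w),\qquad g_{il}:=\tfrac12(G_i+G_l),\qquad g^\pm_{il}:=G_i\pm(q_i-q_l)+\phi(v),
\end{equation}
where $i,l\in\{1,\ldots,N\}$ and $i\ne l$. The control set and the perturbation are
\begin{equation}\label{f}
A:=\big\{a=(a_p,a_z,b)\in\R^N\times\R^2\;\big|\;\|a\|\le1,\ b\ge0\big\},\qquad-f(x,a):=(a_p,0,a_z,0,2b,b).
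\end{equation}
To make $f$ globally bounded, one may compose it with the projection onto $A$. We call this system $(S_n)$.

Conditions (H1) and (H2) hold with $L_f=0$. The functions \eqref{g} are convex, and their Hessians have norm at most $1$. Their gradients have norm at most $\sqrt{12}$ and $r$-component equal to $1$. Hence (H4) holds.

The idea is as follows. The coordinate $r$ counts the total reaction, and only the faces $g_i=0$ make $w$ grow exponentially in $r$. These faces are disjoint when $w\ne0$, so a discrete step can use only one of them. The uncontrolled vector $q$ records how much each face has pushed, and the constraints $g^\pm_{il}$ require it to be nearly balanced at every such contact. A continuous process keeps the balance by visiting the faces in rapid succession. A discrete process must push in portions of average size comparable to $h$, and the resulting imbalance of order $\sqrt N\,h$ has to be absorbed by $u$.

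Call a state {\em neutral at level} $\omega\in[0,1/2]$ if
$$
p+q=0,\quad z+r=0,\quad v=2\omega,\quad\osc q\le\omega^2,\quad0\le r\le\tfrac1{10},\quad\omega\le w\le e^r\omega.
$$
Such states belong to $C$ and satisfy $\phi(w)\le\omega^2$ and $\phi(v)=2\omega^2$. The origin is neutral at level $0$.

\begin{proposition}\label{stage}
Let $x'$ be neutral at level $\omega'<\omega\le1/2$, and let $\tau$ be a positive integer multiple of $\omega^2$ with $r'+\tau\le1/10$. Then $(S_n)$ has a $3$-process with $u\equiv0$ and $\osc q(t)\le\omega^2$, of duration $\omega-\omega'+10\tau$, that leads from $x'$ to a state $x''$ neutral at level $\omega$ with
\begin{equation}\label{end}
r''=r'+\tau,\qquad w''=e^\tau W,\qquad\mbox{where }\;W:=w'+\omega-\omega'\ge\omega.
\end{equation}
If $\osc q'=0$ and $\tau$ is a multiple of $N\omega^2$, then $q''=q'-(\tau/N)\mathbf1$.
\end{proposition}

\begin{proof}
First apply $a=(0,0,1)$ for the time $\omega-\omega'$, with no reaction. The state remains neutral and reaches level $\omega$ with $w=W$. Then repeat the following three moves $\tau/\omega^2$ times, each time choosing $i$ so that $q_i$ is maximal.
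\begin{itemize}
\item[(a)] In time $3\omega^2$, with no reaction, move $(p,z)$ along a segment to the position where $p+q=2\omega^2e_i$ and $z+r=-\phi(w)$.
\item[(b)] For the time $4\omega^2$, let $\dot x=\frac14\nabla g_i(x)-f(x,a)$ with $a=\frac14(2e_i,-2-w^2,0)\in A$.
\item[(c)] In time $3\omega^2$, with no reaction, move $(p,z)$ along a segment back to $p+q=0$ and $z+r=0$.
\end{itemize}
During (b) we have $\dot r=\frac14$, $\dot q=-\frac14e_i$ and $\dot w=\frac14w$, while $p+q$, $v$ and $z+r+\phi(w)$ are constant. Thus the bounds $\omega\le w\le e^r\omega$ persist, and so $\phi(w)\le\omega^2$. The bound $\osc q\le\omega^2$ also persists, because a maximal component is lowered by at most $\omega^2$. Furthermore, $G_i=-\phi(w)$ and $G_l=2\omega^2-\phi(w)$ for $l\ne i$. Hence $g_i=0$ and all the functions \eqref{g} are nonnegative. By \eqref{cone}, move (b) solves \eqref{sp}.

The segments in (a) and (c) have endpoints in $C$, and they lie in $C$ because \eqref{g} is affine in $(p,z)$. Their length is at most $\sqrt5\,\omega^2$, so the required controls belong to $A$. Throughout, $\|f\|\le\sqrt5$ and $\|\dot x\|\le\frac54\sqrt5<3$. Each repetition adds $\omega^2$ to $r$, multiplies $w$ by $e^{\omega^2}$, and subtracts $\omega^2e_i$ from $q$. If $\osc q=0$, the next $N$ repetitions use each index once. This proves all the claims.
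\end{proof}

We call this process an {\em $(\omega,\tau)$-stage}. The next proposition is the key estimate. In it, a subscript $j$ refers to the mesh point, so that $q_j\in\R^N$ is the $q$-component of $x_j$.

\begin{proposition}\label{key}
Let an $(\omega,\tau)$-stage lead from $x'$ to $x''$, and put $\ve:=10^{-3}\tau\omega$. Consider a discrete process of $(S_n)$ with $\kappa$ steps, on an arbitrary mesh, such that
\begin{equation}\label{hyp}
(\kappa+N)\omega^2\le\frac\tau{100},\qquad\|x_0-x'\|\le\ve,\qquad\|x_\kappa-x''\|\le\ve,\qquad\max_j\|u_j\|\le\ve.
\end{equation}
Let $c_j$ be the $q$-component of $u_j$. Then
\begin{equation}\label{concl}
\max_j\|c_j\|\ge\frac{\tau\sqrt n}{16\kappa}\qquad\mbox{and}\qquad\sum_{j<\kappa}\|c_{j+1}-c_j\|\ge\frac\tau2.
\end{equation}
The same holds for any vectors $c_j\in\R^N$ with $\|c_j\|\le\ve$ and $\osc(q_j-c_j)\le\omega^2$ for all $j$.
\end{proposition}

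\begin{proof}
Put $y_j:=x_j-u_j$, and denote its components by $\widehat q_j,\widehat v_j,\widehat w_j$, and so on. By \eqref{cone}, the increment $x_{j+1}-x_j$ is the sum of $-(t_{j+1}-t_j)f(x_j,a_j)$ and a nonnegative combination of the gradients of the constraints active at $y_j$. Fix these combinations, and let $M_j$ be the sum of the coefficients at step $j$. Then $M_j=r_{j+1}-r_j$, and hence
\begin{equation}\label{mass}
\sum_jM_j\le\tau+2\ve\le1/3.
\end{equation}
Let $b_j\ge0$ be the last component of $(t_{j+1}-t_j)a_j$.

\smallskip\noindent
{\bf Step~1:} {\it Estimating $v$.} We have $v_{j+1}=v_j+2b_j+\gamma_j\phi'(\widehat v_j)$ with $0\le\gamma_j\le M_j$, and $v_0\ge-\ve$. As long as $v_j\ge-2\ve$, the last term is at least $-3\ve M_j$. By \eqref{mass}, any sum of such terms is at least $-\ve$. Induction therefore gives $v_j\ge-2\ve$ for all $j$. Summing from $j$ to $\kappa-1$, we get
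$$
v_j+2\sum_{i\ge j}b_i\le v_\kappa+\ve\le2\omega+2\ve.
$$
In particular, $|\widehat v_j|\le2\omega+3\ve$. Since $v_0\ge2\omega'-\ve$, it follows that
\begin{equation}\label{v}
\phi(\widehat v_j)\le3\omega^2\quad\mbox{for all }j,\qquad\sum_jb_j\le\omega-\omega'+\tfrac32\ve.
\end{equation}

\noindent
{\bf Step~2:} {\it Showing that almost all reaction comes from single faces.} Call a step $j<\kappa$ {\em pure} if $\widehat w_j\ne0$ and $g_i(y_j)=0$ for some $i$. The index $i=i_j$ is then unique, because
$$
0\le g_{il}(y_j)=\tfrac12\big(g_i(y_j)+g_l(y_j)\big)-\phi(\widehat w_j).
$$
The inequalities $g^\pm_{i_jl}(y_j)\ge0$ show that every component of $\widehat q_j$ is within $\phi(\widehat v_j)$ of the $i_j$th one. Thus
\begin{equation}\label{osc}
\osc\widehat q_j\le6\omega^2\quad\mbox{at every pure step.}
\end{equation}
Let $\lm_j$ be the coefficient of $\nabla g_{i_j}$ at a pure step, let $\lm_j:=0$ at the other steps, and put $P:=\sum_j\lm_j$. At every step we have $w_{j+1}=w_j+\lm_j\phi'(\widehat w_j)+b_j$, whence
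$$
|w_{j+1}|+\ve\le(1+\lm_j)(|w_j|+\ve)+b_j.
$$
Using \eqref{end} and \eqref{v}, we obtain $e^\tau W\le|w_\kappa|+\ve\le e^P(W+4\ve)$. Since $W\ge\omega$, this and \eqref{mass} imply
\begin{equation}\label{P}
P\ge\tau-4\ve/\omega=0.996\,\tau,\qquad\sum_j(M_j-\lm_j)\le0.006\,\tau.
\end{equation}

\noindent
{\bf Step~3:} {\it Measuring the imbalance of $q$.} Fix an integer $L$ with $1\le L\le N/2$. Divide the pure steps, in their order, into groups of $L$, the last group being possibly shorter. Let $j_0<\ldots<j_R$ be the first steps of the groups, and put $j_{R+1}:=\kappa$. Then $RL\le\kappa$.

For the group $\nu$, choose a set of $L$ indices in $\{1,\ldots,N\}$ containing all its $i_j$. Let $\psi_\nu\in\R^N$ equal $-1$ on this set, $+1$ on some $L$ other indices, and $0$ elsewhere. Then
\begin{equation}\label{psi}
\|\psi_\nu\|=\sqrt{2L},\qquad|\la\psi_\nu,q\ra|\le L\osc q\quad\mbox{for all }q\in\R^N.
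\end{equation}
The control $a$ does not act on $q$, and the $q$-component of each gradient in \eqref{g} has $\ell_1$-norm at most $3$. The $q$-component of $\nabla g_i$ is $-e_i$. Hence
$$
\la\psi_\nu,q_{j+1}-q_j\ra\ge\lm_j-3(M_j-\lm_j)\qquad\mbox{for }j_\nu\le j<j_{\nu+1}.
$$
Summation and \eqref{P} give
\begin{equation}\label{sum}
\sum_{\nu=0}^R\la\psi_\nu,q_{j_{\nu+1}}-q_{j_\nu}\ra\ge0.97\,\tau.
\end{equation}

For either choice of $c_j$ in the statement, $\|c_j\|\le\ve$ and $\osc(q_j-c_j)\le6\omega^2$ at pure steps; for the first choice this is \eqref{osc}. By \eqref{psi}, a term of \eqref{sum} with $\nu<R$ is at most $\sqrt{2L}\,\|c_{j_{\nu+1}}-c_{j_\nu}\|+12L\omega^2$. Since $\|q_\kappa-q''\|\le\ve$ and $\osc q''\le\omega^2$, the last term is at most $2\sqrt{2L}\,\ve+7L\omega^2$. By \eqref{hyp},
$$
12(R+1)L\omega^2\le0.12\,\tau,\qquad2\sqrt{2L}\,\ve\le0.002\,\tau\sqrt{N\omega^2}\le0.002\,\tau.
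$$
We conclude that
$$
\sum_{\nu<R}\|c_{j_{\nu+1}}-c_{j_\nu}\|\ge\frac{0.8\,\tau}{\sqrt{2L}}\ge\frac\tau{2\sqrt L}.
$$
The choice $L=1$ proves the second inequality in \eqref{concl}. The left-hand side is at most $(2\kappa/L)\max_j\|c_j\|$, so the choice $L=\lfloor N/2\rfloor\ge N/3\ge n/15$ proves the first one.
\end{proof}

From now on, $c_*:=10^{-7}$. No attempt is made to optimize the numerical constants.

\begin{theorem}\label{lower}
Let $k\ge n\ge8$. The system $(S_n)$ has a $3$-process $(x,0,a)$ on $[0,1]$, depending on $k$, with $x(0)=0$ and with the following properties. Consider any $k$-step discrete process with $x_0=0$ and $\delta:=\max_j\|u_j\|\le c_*/\sqrt k$.

{\bf(i)} For any mesh and any final time $t_k$,
$$
\delta<\frac{\sqrt n}{320\,k}\quad\Longrightarrow\quad\|x_k-x(1)\|>\frac{c_*}{\sqrt k}.
$$
In particular, this conclusion holds whenever $\delta\le c_*\sqrt n/k$.

{\bf(ii)} For the uniform mesh of $[0,1]$, we have $\max_j\|x_j-x(t_j)\|\ge c_*\sqrt n/k$.
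\end{theorem}

\begin{proof}
Take the stage starting at the origin with $\tau=1/20$ and $\omega^2=1/(4000k)$. It lasts $\omega+1/2<1$, and afterwards we stay at rest. We have $(k+N)\omega^2\le\tau/100$ and $\ve\ge c_*/\sqrt k$. If $\|x_k-x(1)\|\le c_*/\sqrt k$, then Proposition~\ref{key} gives $\delta\ge\sqrt n/(320k)$. This proves (i).

Let $\mu$ be the maximum in (ii). If $\mu>c_*/\sqrt k$, the claim follows from $k\ge n$. Otherwise Proposition~\ref{key} applies with $c_j:=q_j-q(t_j)$ and gives $\mu\ge\sqrt n/(320k)$.
\end{proof}

The system in Theorem~\ref{lower} is fixed, but the process depends on $k$. At the cost of a logarithm, one process serves for all fine uniform meshes. It also shows the price of property (C).

\begin{theorem}\label{single}
For every $n\ge8$ there are $h_0>0$ and a $3$-process $(x,0,a)$ of $(S_n)$, at rest for $t\ge1/2$, with the following property. If $T\ge1/2$ and $h=T/k\le h_0$, then every $(\delta,\mu)$-approximation of it on $[0,T]$ with
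$$
\max\{\delta,\mu\}\le\frac{c_*\sqrt h}{\log^2h}
$$
satisfies both $\delta\ge\sqrt n\,h/320$ and $\var(\dot u^k;[0,T])\ge h^{-1/2}$.
\end{theorem}

\begin{proof}
{\bf Step~1:} {\it Constructing the process.} Choose $\nu_0\ge5$ such that $N4^{-\nu}\le1/(10\nu^2)$ for all $\nu\ge\nu_0$. For these $\nu$ put $\omega_\nu:=2^{-\nu}$, and let $\tau_\nu$ be the largest multiple of $N\omega_\nu^2$ not exceeding $1/(10\nu^2)$. Then $\tau_\nu\ge1/(20\nu^2)$. Let $x^\nu$ be the neutral state at level $\omega_\nu$ with
$$
r=\sum_{i\ge\nu}\tau_i,\qquad q=-\frac rN\mathbf1,\qquad w=\sum_{i\ge\nu}2^{-i-1}e^{\tau_\nu+\ldots+\tau_i}.
$$
By Proposition~\ref{stage}, an $(\omega_\nu,\tau_\nu)$-stage leads from $x^{\nu+1}$ to $x^\nu$. The durations add up to at most $2^{-5}+\sum_{\nu\ge5}\nu^{-2}<1/2$, and $x^\nu\to0$. Concatenate the stages so that they accumulate at $t=0$, and stay at rest after the stage $\nu_0$.

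\smallskip\noindent
{\bf Step~2:} {\it Selecting the critical stage.} Let $h$ be small, and let $\nu$ be the least integer with $\omega_\nu^2\le h/1200$. Write $\omega,\tau$ for $\omega_\nu,\tau_\nu$. Then $\omega\ge\sqrt h/70$ and $\nu_0\le\nu\le|\log h|$, so that
$$
\ve=10^{-3}\tau\omega\ge2c_*\sqrt h/\log^2h\ge\max\{\delta,\mu\}+3h.
$$
Restrict the discrete process to the $\kappa$ steps between the mesh points nearest to the two ends of the stage $\nu$, and renumber them from $0$. For small $h$ we have
$$
(\kappa+N)h\le\omega/2+10\tau+(N+1)h\le11\tau.
$$
Thus \eqref{hyp} holds, and \eqref{concl} gives $\delta\ge\sqrt n\,h/176$ and $\sum_{j<\kappa}\|u_{j+1}-u_j\|\ge\tau/2$.

\smallskip\noindent
{\bf Step~3:} {\it Estimating the variation.} Put $U_j:=(u_{j+1}-u_j)/h$ and $\mathcal V:=\sum_{0<j<\kappa}\|U_j-U_{j-1}\|$. The mean of the $U_j$ has norm at most $2\ve/(\kappa h)$, so $\|U_j\|\le\mathcal V+2\ve/(\kappa h)$. The Cauchy--Schwarz inequality and summation by parts yield
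$$
\frac{\tau^2}{4\kappa h}\le\sum_{j<\kappa}\la U_j,u_{j+1}-u_j\ra\le\ve\big(\|U_0\|+\|U_{\kappa-1}\|+\mathcal V\big)\le3\ve\mathcal V+\frac{4\ve^2}{\kappa h}.
$$
Hence $\mathcal V\ge\tau^2/(13\ve\kappa h)\ge\tau/(143\ve)\ge1/\omega\ge h^{-1/2}$.
\end{proof}

\section{The Tolerance Threshold and Optimal Control}\label{S5}

Consider all systems in $\R^n$ that satisfy (H1)--(H3) with $L_f=1$ and $\eta=1/4$, and all their $3$-processes on $[0,1]$. For each such process take the infimum of those $\mu$ for which it has a $k$-step $(\delta,\mu)$-approximation, with $\inf\emptyset=\infty$. Let $\mathcal E_{n,k}(\delta)$ be the supremum of these infima.

\begin{theorem}\label{main}
There are absolute constants $K_0,k_0$ such that the following holds for $n\ge8$, $k\ge\max\{n,k_0\}$, $h=1/k$ and $0\le\delta\le c_*\sqrt h$.

{\bf(i)} If $\delta<\sqrt n\,h/320$, then $\mathcal E_{n,k}(\delta)\ge c_*\sqrt h$.

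{\bf(ii)} If $\delta\ge27h$, then $\mathcal E_{n,k}(\delta)\le K_0\sqrt h$.

{\bf(iii)} If $\delta\ge115\,\sigma(n,k)h$, then $c_*\sqrt n\,h\le\mathcal E_{n,k}(\delta)\le115\,\sigma(n,k)h$.

\noindent
The same is true if the supremum is restricted to sets satisfying {\rm(H4)} and to processes with $u\equiv0$.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{lower}. The upper bounds are Proposition~\ref{half} and Theorem~\ref{first}, since $42e<115$.
\end{proof}

By the last bound in \eqref{sigma}, the thresholds in (i) and (iii) agree up to an absolute factor, and so do the two sides of the estimate in (iii). Without \cite{oai}, this agreement follows from \cite{ban} for $k\le e^n$, and for all $k$ the threshold lies between $\sqrt n\,h/320$ and $230nh$ by \cite{bg}. The loss of first order in (i) occurs for every $n\ge8$. The ranges in (i) and (ii) overlap only for large $n$, and there the worst-case error is exactly of order $\sqrt h$.

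We now turn to the free-time Mayer problem $(P)$: minimize $\varphi(x(T),T)$ over the processes with a given initial state that satisfy $u(t)\in U$ for all $t$ and $(x(T),T)\in\Xi$. Let $(P_k^{\delta,\mu})$ be the problem of minimizing $\varphi(x_k,t_k)$ over the discrete processes with the same initial state, on a uniform mesh with free final time, subject to
$$
\dist(u_j;U)\le\delta\quad(j=0,\ldots,k),\qquad\dist\big((x_k,t_k);\Xi\big)\le\mu.
$$

\begin{corollary}
{\bf(i)} Assume {\rm(H1)}, let $\varphi$ be $L_\varphi$-Lipschitzian, and let $(P)$ have an optimal solution that is a $\Lm$-process. If $\delta,\mu\ge\delta_k$ with $\delta_k$ from \eqref{dk}, then $(P_k^{\delta,\mu})$ is feasible and $\inf(P_k^{\delta,\mu})\le\min(P)+L_\varphi\delta_k$.

{\bf(ii)} Consider $(S_n)$ with initial state $0$ and $U=\{0\}$, and let $k\ge n\ge8$. There is a point $x^*$, depending on $k$, such that the following holds for all $\delta\le c_*\sqrt n/k$. If $\Xi=\{x^*\}\times[0,\infty)$, then $(P)$ is feasible, but $(P_k^{\delta,\mu})$ is infeasible for $\mu\le c_*/\sqrt k$. If there is no endpoint constraint and $\varphi(x,T)=\|x-x^*\|$, then $\min(P)=0$, but $\inf(P_k^{\delta,\mu})\ge c_*/\sqrt k$.
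\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{first} to the optimal solution. For (ii), take $x^*:=x(1)$ in Theorem~\ref{lower}(i).
\end{proof}

The case $U=\{0\}$ is that of the motion models in \cite[Section~8]{src}. Theorem~\ref{single} needs no such restriction. For any $U\ni0$, its trajectory $\bar x$, together with $u\equiv0$, is the only optimal pair $(x,u)$ for the cost $\int_0^1(\|x-\bar x(t)\|^2+\|u\|^2)dt$. Discrete processes on uniform meshes that obey a fixed bound on $\var(\dot u^k)$, as is required in \cite[Section~5]{src}, cannot converge uniformly to this pair with any order above $1/2$.

\section{Conclusions and Future Research}\label{S6}

For processes with bounded velocities, the BV hypothesis of \cite[Theorem~3.1]{src} is needed neither for strong convergence nor for first-order accuracy. Removing it has two unavoidable costs if first order is to be kept. The tolerance must grow like $\sqrt n\,h$, and the uniform bound on $\var(\dot u^k)$ must be given up. Both costs occur for $u\equiv0$, a linear perturbation, and smooth constraints with absolute qualification constants.

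Two questions are left open. We have not shown that order $1/2$ is attained under a uniform bound on $\var(\dot u^k)$ when $\dot u$ is BV and $a$ is only measurable. Also, $(S_n)$ has on the order of $n^2$ constraints. It would be useful to know the threshold for the planar crowd motion model, where each agent has a bounded number of contacts.

\begin{thebibliography}{99}\small
\bibitem{ban} W. Banaszczyk, On series of signed vectors and their rearrangements, {\em Random Structures Algorithms} 40 (2012), 301--316.
\bibitem{bdgl} N. Bansal, D. Dadush, S. Garg and S. Lovett, The Gram--Schmidt walk: a cure for the Banaszczyk blues, {\em Proc. 50th ACM STOC} (2018), 587--597.
\bibitem{bg} I. B\'ar\'any and V. S. Grinberg, On some combinatorial questions in finite-dimensional spaces, {\em Linear Algebra Appl.} 41 (1981), 1--9.
\bibitem{bv} F. Bernicot and J. Venel, Convergence order of a numerical scheme for sweeping process, arXiv:1009.2837.
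\bibitem{ccmn} T. H. Cao, G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimization and discrete approximation of sweeping processes with controlled moving sets and perturbations, arXiv:2002.05416.
\bibitem{cm} T. H. Cao and B. S. Mordukhovich, Optimal control of a nonconvex perturbed sweeping process, {\em J. Differential Equations} 266 (2019), 1003--1050.
\bibitem{src} T. H. Cao, B. S. Mordukhovich, D. Nguyen, T. Nguyen and N. N. Thieu, Optimal control of nonconvex sweeping processes with variable time via finite-difference approximations, arXiv:2503.00667.
\bibitem{seq} T. H. Cao, B. S. Mordukhovich, T. Nguyen and T. Phung, Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327.
\bibitem{cg} G. Colombo and V. V. Goncharov, The sweeping processes without convexity, {\em Set-Valued Anal.} 7 (1999), 357--374.
\bibitem{chhm} G. Colombo, R. Henrion, N. D. Hoang and B. S. Mordukhovich, Optimal control of the sweeping process over polyhedral controlled sets, {\em J. Differential Equations} 260 (2016), 3397--3447.
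\bibitem{cmnn} G. Colombo, B. S. Mordukhovich, D. Nguyen and T. Nguyen, Discrete approximations and optimality conditions for controlled free-time sweeping processes, arXiv:2310.10782.
\bibitem{df} A. L. Dontchev and E. M. Farkhi, Error estimates for discretized differential inclusions, {\em Computing} 41 (1989), 349--358.
\bibitem{lsv} L. Lov\'asz, J. Spencer and K. Vesztergombi, Discrepancy of set-systems and matrices, {\em European J. Combin.} 7 (1986), 151--160.
\bibitem{m95} B. S. Mordukhovich, Discrete approximations and refined Euler--Lagrange conditions for nonconvex differential inclusions, {\em SIAM J. Control Optim.} 33 (1995), 882--915.
\bibitem{moreau} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, {\em J. Differential Equations} 26 (1977), 347--374.
\bibitem{oai} OpenAI, The Euclidean Steinitz--Bergstr\"om theorem, preprint, September 2026, github.com/openai/math.
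\bibitem{sandberg} M. Sandberg, The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one, arXiv:0901.4811.
\bibitem{venel} J. Venel, Numerical scheme for a whole class of sweeping process, arXiv:0904.2694.
\end{thebibliography}
\end{document}
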